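# The Higher-Order Grassmann-Rayleigh Quotient Iteration: A Counterexample and a Short Proof for a Corrected Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the convergence theorem of De Lathauwer, Hoegaerts and Vandewalle for their Grassmann-Rayleigh Quotient Iteration is false as stated. For a corrected step, which is a known Newton step, we give a short elementary proof of local quadratic convergence, provided the corrected linear system is nonsingular at the solution. Under the original nonsingularity assumption, we also determine exactly when the original iteration converges quadratically.

## 1 Introduction

In Independent Component Analysis (ICA), the sensors often far outnumber the sources. One way to reduce the dimension is to compute a best rank-$(R_1,R_2,R_3)$ approximation of a tensor [4]. For this task, De Lathauwer, Hoegaerts and Vandewalle [5] proposed a Grassmann-Rayleigh Quotient Iteration (GRQI), extending methods for invariant subspaces [2] and for rank-1 approximation [13]. Their main result [5, Thm. 2] asserts local quadratic convergence to every nonzero solution of the stationarity equations at which the linear system of the iteration is nonsingular.

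**That statement is false, so we cannot prove it as printed.** We give $(2\times2\times2)$-tensors that satisfy its hypotheses and for which the iteration converges only linearly, stands still, or moves away from the solution. The error lies in [5, Thm. 1], which claims that certain Rayleigh quotient matrices are stationary at a solution. Their traces are stationary, but the matrices need not be.

We prove two replacements. After a projection of the linear system, the full conclusion holds, for all dimensions and ranks, whenever the projected system is nonsingular at the solution (Theorem 2). For the unchanged iteration, under the original nonsingularity assumption, it holds if and only if an explicit linear map vanishes (Theorem 3).

The corrected iteration is not new. It is Newton's method on a product of Grassmann manifolds, with QR normalization. Quadratically convergent Newton methods for this problem appear in [3, 7, 9] and build on Riemannian optimization, for which see [1, 8]. The relation of such methods to the GRQI is raised in the abstract [6], and a general theory linking Rayleigh quotient and Newton iterations is given in [11]. Closest to our approach is the work of Lu, Werner and Bai [10] on nonlinear eigenvector problems. They derive a Newton correction from aligned bases by linear algebra, and prove quadratic convergence under assumptions that include an eigenvalue gap.

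We also use the classical (Procrustes) alignment of bases, together with the textbook device of inserting the exact solution into the linearized equation [12]. What we add is the counterexample, the criterion, and the brevity of the argument. It consists of one Taylor expansion and one orthogonality identity. It needs no stationarity of Rayleigh quotients, eigenvalue gap, Riemannian Hessian, quotient manifold or general convergence theorem.

Section 2 fixes the definitions. Section 3 treats the corrected iteration, and Sect. 4 the original one. Section 5 covers the ICA variants, and Sect. 6 concludes.

*Notation.* We work with triples of real matrices $X=(X^{(1)},X^{(2)},X^{(3)})$, on which all matrix operations act componentwise. Traces and Frobenius norms of triples are those of the corresponding block-diagonal matrices. The identity is $\mathbf I$. The set $\mathrm{St}$ consists of the triples with $X^{(n)}\in\mathbb R^{I_n\times R_n}$ and $X^TX=\mathbf I$. The set $\mathbf O$ consists of the triples of orthogonal $(R_n\times R_n)$ matrices. We write $\mathrm{qf}(Y)$ for the orthonormal factor in the QR-decomposition whose triangular factor has positive diagonal. By the Gram-Schmidt formulas, both factors are smooth near $\mathrm{St}$, and $\mathrm{qf}$ is the identity on $\mathrm{St}$.

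## 2 Basic Definitions

Let $\mathcal A\in\mathbb R^{I_1\times I_2\times I_3}$ have matrix unfoldings $A_{(n)}$. Put $P=XX^T$ and define the triple of symmetric matrices $H(X)$ by

$$H^{(1)}(X)=A_{(1)}\,(P^{(2)}\otimes P^{(3)})\,A_{(1)}^T,\quad\text{that is,}\quad h^{(1)}_{ii'}=\sum_{j,j',k,k'}a_{ijk}\,a_{i'j'k'}\,p^{(2)}_{jj'}\,p^{(3)}_{kk'},\tag{1}$$

and cyclically for the other modes. Let

$$W(X)=X^TH(X)X .$$

The component $W^{(n)}(X)$ is the matrix $\mathbf R_n(X)\mathbf R_n(X)^T$ of [5]. The three components have the same trace $g(X)$, and best approximation amounts to maximizing $g$ over $\mathrm{St}$ [4]. We call $U\in\mathrm{St}$ a *solution* if it satisfies the stationarity equations [5, (4–6)]:

$$H(U)\,U=U\,W(U).\tag{2}$$

Write $H'_X[E]$ for the derivative of the polynomial map $H$ at $X$ in the direction $E$, and set

$$L_X(Y)=H(X)\,Y+H'_X[Y-X]\,X-Y\,W(X).\tag{3}$$

This is affine in $Y$, and we denote its linear part by $M_X$. Since $H$ is homogeneous of degree four, $H'_X[X]=4H(X)$. Hence the equation $L_X(Y)=0$ reads

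$$Y\,W(X)=H(X)(Y-4X)+H'_X[Y]\,X,\quad\text{or}\quad M_XY=4H(X)X.\tag{4}$$

These are exactly the equations [5, (13), (14)], and $M_X$ is the matrix called $\mathbf M_{\mathcal A,\mathbf X}$ there.

For $Q\in\mathbf O$ we have $H(XQ)=H(X)$, and therefore

$$L_{XQ}(YQ)=L_X(Y)\,Q.\tag{5}$$

If $U$ is a solution, then so is every point of the compact set $[U]=\{UQ:Q\in\mathbf O\}$. For $X\in\mathrm{St}$, let $d(X)$ be the distance from $X$ to $[U]$. It depends only on the column spaces of $X$.

An iteration *converges quadratically at $U$* if there is a constant $K$ with the following property. Whenever $d(X_0)$ is small enough, the iterates are defined, converge to some $UQ\in[U]$, and satisfy

$$\|X_{k+1}-UQ\|\le K\,d(X_k)^2\qquad(k\ge0).\tag{6}$$

As $d(X)\le\|X-UQ\|$, this gives quadratic convergence of both the subspaces and the matrices.

## 3 The Corrected Iteration

Everything follows from evaluating (3) at a solution.

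**Theorem 1.** *Uniformly for solutions $V$ and for $X\in\mathrm{St}$,*

$$L_X(V)=X\,\big(W(V)-W(X)\big)+O(\|V-X\|^2).$$

*Proof.* Put $E=V-X$. Multiply $H(V)=H(X)+H'_X[E]+O(\|E\|^2)$ on the right by $V=X+E$ and use (2):

$$V\,W(V)=H(X)\,V+H'_X[E]\,X+O(\|E\|^2).$$

Subtracting $VW(X)$ gives $L_X(V)=V(W(V)-W(X))+O(\|E\|^2)$. The difference $W(V)-W(X)$ is $O(\|E\|)$, so the factor $V$ in front of it may be replaced by $X$. □

Thus the first-order term, which [5] takes to be zero, lies in the column space of $X$. We project it away and replace the discarded equations by the normalization $X^T(Y-X)=0$:

$$(\mathbf I-XX^T)\,L_X(Y)+XX^T(Y-X)=0.\tag{7}$$

Like (4), this is a square linear system in $I_1R_1+I_2R_2+I_3R_3$ unknowns. Its matrix $N_X$ is given by

$$N_XY=(\mathbf I-XX^T)M_XY+XX^TY .$$

Table 1 shows both iterations.

**Table 1.** One step $X\mapsto X_+$, starting from $X\in\mathrm{St}$.

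| | Alg. 1 (from [5]) | Alg. 2 (corrected) |
|---|---|---|
| 1. | Form $H(X)$ and $W(X)$ | Form $H(X)$ and $W(X)$ |
| 2. | Solve (4) for $Y$ | Solve (7) for $Y$ |
| 3. | Set $X_+=\mathrm{qf}(Y)$ | Set $X_+=\mathrm{qf}(Y)$ |

**Theorem 2.** *Let $U$ be a solution with $N_U$ nonsingular. Then Alg. 2 converges quadratically at $U$.*

*Proof.* By (5), $N_X$ is nonsingular on all of $[U]$. Hence $N_X^{-1}$ exists and is bounded when $d=d(X)$ is small.

Let $V$ be a point of $[U]$ nearest to $X$, and put $E=V-X$. For skew-symmetric $\Omega$, the function $\|Ve^{s\Omega}-X\|^2$ is minimal at $s=0$, so $\operatorname{tr}(X^TV\Omega)=0$. Thus $X^TV$ and $X^TE$ are symmetric, and $(X+E)^T(X+E)=\mathbf I$ becomes

$$X^TE=-\tfrac12E^TE.\tag{8}$$

Insert $V$ for $Y$ in (7). The first term is $O(d^2)$ by Theorem 1, and the second is $O(d^2)$ by (8). So the solution of (7) is $Y=V+O(d^2)$, and $X_+=\mathrm{qf}(Y)=V+O(d^2)$. In particular, for some constant $\kappa$,

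$$d(X_+)\le\kappa\,d(X)^2,\qquad\|X_+-X\|\le\kappa\,d(X).\tag{9}$$

If $d(X_0)$ is small, the first bound shows that $d(X_k)$ at least halves at each step. Summing the second bound, we find that $X_k$ converges to some $UQ$, with

$$\|X_{k+1}-UQ\|\le2\kappa\,d(X_{k+1})\le2\kappa^2d(X_k)^2.\qquad\square$$

## 4 The Original Iteration

Theorem 1 also gives the leading error term of Alg. 1. Let $U$ be a solution and let $U^TZ=0$. By (2) we have $Z^TH(U)U=0$, so the derivative of $W$ at $U$ in the direction $Z$ is

$$W'_U[Z]=U^TH'_U[Z]\,U.\tag{10}$$

When $M_U$ is nonsingular, define a linear map on $\{Z:U^TZ=0\}$ by

$$TZ=(\mathbf I-UU^T)\,M_U^{-1}\big(U\,W'_U[Z]\big).$$

**Theorem 3.** *Let $U$ be a solution with $M_U$ nonsingular. Then Alg. 1 converges quadratically at $U$ if and only if $T=0$. The condition $T=0$ holds in each of the following cases:*

*(a) $R_1=R_2=R_3=1$;*

*(b) the approximation is exact, that is, $A_{(n)}=U^{(n)}U^{(n)T}A_{(n)}$ for $n=1,2,3$.*

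*Proof.* Let $d=d(X)$ be small and let $Y$ solve (4). By (5), replacing $X$ by $XQ$ changes none of $d$, $d(X_+)$ and $\|Y-X\|$. To estimate them, we may therefore assume that $U$ is a point of $[U]$ nearest to $X$.

Put $Z=(\mathbf I-UU^T)X$. By (8), $X=U+Z+O(d^2)$. In particular,

$$\|(\mathbf I-UU^T)X\|=d(X)+O(d(X)^2).\tag{11}$$

Both sides depend only on column spaces, so (11) holds for every $X\in\mathrm{St}$ near $[U]$. Theorem 1 now gives

$$Y-U=-M_X^{-1}L_X(U)=M_U^{-1}\big(U\,W'_U[Z]\big)+O(d^2).$$

Hence $\|Y-X\|=O(d)$, and the triangular factor of $Y$ is $\mathbf I+O(d)$. It follows that $(\mathbf I-UU^T)X_+=TZ+O(d^2)$. Since $d(X_+)=O(d)$, applying (11) to $X_+$ yields

$$d(X_+)=\|TZ\|+O(d^2).\tag{12}$$

Suppose $T=0$. Then (12) and $\|X_+-X\|=O(\|Y-X\|)$ give (9), and we finish as in Theorem 2.

Suppose instead that $TZ_0\ne0$. For small $s>0$, take $X=U(\mathbf I-s^2Z_0^TZ_0)^{1/2}+sZ_0\in\mathrm{St}$. Here $U^TX$ is symmetric positive definite, so $U$ is nearest to $X$. Also $Z=sZ_0$ and $d=O(s)$. By (12), $d(X_+)=s\|TZ_0\|+O(s^2)$, which rules out (6).

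Finally, $W'_U[Z]=0$ in both listed cases. In case (a), each $W^{(n)}$ equals $g$, and $g'_U[Z]=2\operatorname{tr}(Z^TH(U)U)=0$. In case (b), every term of $H'_U[Z]$ contracts $\mathcal A$ with some $Z^{(n)}$ in mode $n$, and $Z^{(n)T}A_{(n)}=0$. □

The correction loses none of the cases in which [5, Thm. 2] is valid. Indeed, let $M_U$ be nonsingular, $T=0$ and $N_UZ=0$. Then $U^TZ=0$, and (2) and (10) give $M_UZ=UU^TM_UZ=UW'_U[Z]$. Hence $Z=TZ=0$, so $N_U$ is nonsingular and Theorem 2 applies.

We now show that the condition $T=0$ can fail. For $t>0$, let $\mathcal A\in\mathbb R^{2\times2\times2}$ have the slices

$$(a_{ij1})=\begin{pmatrix}2&0\\0&1\end{pmatrix},\qquad(a_{ij2})=\begin{pmatrix}t&0\\0&-2t\end{pmatrix}.$$

Take $(R_1,R_2,R_3)=(2,2,1)$. Put $X(\theta)=(\mathbf I,\mathbf I,x)$ with $x=(\cos\theta,\sin\theta)^T$, and let $U=X(0)$.

**Theorem 4.** *For this tensor, $U$ is a solution, all $W^{(n)}(U)$ are positive definite, and $M_U$ is nonsingular. For small $|\theta|$, Alg. 1 maps $X(\theta)$ to $X(\theta_+)$, where $\theta_+$ is small and*

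$$\tan\theta_+=\frac{t^2(r+3)}{r+3t^2}\,\tan\theta,\qquad r=\cos^2\theta+t^2\sin^2\theta.\tag{13}$$

*Starting from $X(\theta)$ with small $\theta\neq0$, the following occurs.*

*(i) For $t=1/2$, the set of global maximizers of $g$ is $[U]$, and the convergence is linear with asymptotic ratio $4/7$.*

*(ii) For $t=1$, the iteration stays at $X(\theta)$, so it does not converge to $[U]$.*

*(iii) For $t>1$, the iterates leave a fixed neighbourhood of $[U]$.*

*Proof.* We have $a_{ijk}=\delta_{ij}(v_i)_k$ with $v_1=(2,t)^T$ and $v_2=(1,-2t)^T$. So (1) becomes

$$h^{(1)}_{ij}=p^{(2)}_{ij}\,v_i^TP^{(3)}v_j,\qquad h^{(2)}_{ij}=p^{(1)}_{ij}\,v_i^TP^{(3)}v_j,\qquad H^{(3)}=\sum_{i,j}p^{(1)}_{ij}p^{(2)}_{ij}\,v_iv_j^T.$$

Put $c_i=v_i^Tx$, $C=\operatorname{diag}(c_1,c_2)$ and $S=v_1v_1^T+v_2v_2^T=\operatorname{diag}(5,5t^2)$. At $X(\theta)$ we get

$$H=(C^2,C^2,S),\qquad W=(C^2,C^2,5r).$$

Thus $X(\theta)$ is a solution exactly when $x$ is an eigenvector of $S$. This includes $\theta=0$, where $(c_1,c_2)=(2,1)$ and $r=1$. For small $|\theta|$ we still have $c_1>c_2>0$.

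We solve $M_XY=4\tau H(X)X$ at $X=X(\theta)$, for $Y=(F,G,y)$. The value $\tau=0$ tests nonsingularity, and $\tau=1$ gives the step. The equations are

$$C^2F-FC^2+C(G+G^T)C+2\operatorname{diag}(c_i\,v_i^Ty)=4\tau C^2,\tag{14}$$

$$C^2G-GC^2+C(F+F^T)C+2\operatorname{diag}(c_i\,v_i^Ty)=4\tau C^2,\tag{15}$$

$$(S-5r\mathbf I)\,y+2\sum_i(f_{ii}+g_{ii})\,c_iv_i=4\tau Sx.\tag{16}$$

Subtracting the two off-diagonal entries of (14) gives $(c_1^2-c_2^2)(f_{12}+f_{21})=0$, so $f_{12}+f_{21}=0$. Likewise, (15) gives $g_{12}+g_{21}=0$. Substituting back shows that $F$ and $G$ are diagonal. The diagonal entries of (14) and (15) give

$$c_if_{ii}=c_ig_{ii}=v_i^T(2\tau x-y).$$

Then (16) reads $(S-5r\mathbf I)y+4S(2\tau x-y)=4\tau Sx$, that is,

$$(5r\mathbf I+3S)\,y=4\tau Sx.$$

The matrix on the left is positive definite. For $\tau=0$ we obtain $Y=0$, so $M_X$ is nonsingular. For $\tau=1$ we obtain

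$$y=\Big(\frac{4\cos\theta}{r+3},\ \frac{4t^2\sin\theta}{r+3t^2}\Big)^T.$$

Moreover, $F=G$ is diagonal and close to $\mathbf I$, so $\mathrm{qf}(F)=\mathrm{qf}(G)=\mathbf I$. This proves (13).

As $\theta\to0$, we have $d(X(\theta))\sim|\theta|$, and the factor in (13) tends to $4t^2/(1+3t^2)$. This limit is $4/7$ for $t=1/2$ and exceeds $1$ for $t>1$. For $t=1$ the factor is identically $1$. Finally, $g(X)=X^{(3)T}SX^{(3)}$ on $\mathrm{St}$, which identifies the maximizers in (i). □

The example also refutes [5, Thm. 1] directly. For $Z=(0,0,(0,1)^T)$ we have $U^TZ=0$, but

$$W^{(1)}(U+sZ)=\operatorname{diag}\big((2+ts)^2,(1-2ts)^2\big)=W^{(1)}(U)+4ts\operatorname{diag}(1,-1)+O(s^2).$$

In case (ii), every $X(\theta)$ is a solution. So nonsingularity of $M_U$ cannot guarantee local convergence to $[U]$ for *any* iteration that leaves solutions fixed. This is why the hypothesis has to change along with the step. In the example, $N_U$ is nonsingular exactly when $t\ne1$, as (16) with $F=G=0$ and $y_1=0$ shows. Theorem 2 therefore covers cases (i) and (iii).

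The failure is not caused by having $R_1=I_1$ and $R_2=I_2$. If we pad $\mathcal A$ with zero slices and $X(\theta)$ with zero rows, each new row $z^T$ of $Y^{(n)}$ satisfies the separate equation $z^TW^{(n)}=0$. The system remains nonsingular, and (13) is unchanged.

## 5 Variants for ICA

The proofs of Theorems 1 and 2 use only that $H$ is polynomial and that $H(XQ)=H(X)$. The number of components plays no role. With $L_X$ defined by (3), they therefore apply to real tensors of any order, and to the four settings of [5, Sect. 4]. As before, $P=XX^T$.

*Variant 1.* For a stack of symmetric matrices $A_1,\dots,A_J$, use the pair $(X^{(1)},X^{(3)})$ and the pair $(H^{(1)},H^{(3)})$, evaluated at $X^{(2)}=X^{(1)}$.

*Variant 2.* If the third mode is not reduced, use a single matrix $X$ and $H(X)=\sum_jA_jPA_j$.

*Variant 3.* For a fourth-order cumulant with unfolding $K_{(1)}$, use $H(X)=K_{(1)}(P\otimes P\otimes P)K_{(1)}^T$.

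*Variant 4.* To include a covariance matrix $\Sigma$, add a weighted term $\Sigma P\Sigma$ to the previous $H(X)$.

In each setting, Alg. 2 converges quadratically at every solution $U$ of (2) for which $N_U$ is nonsingular.

## 6 Conclusion

Nonsingularity of its linear system does not make the higher-order GRQI converge quadratically, or even locally. Under that assumption, quadratic convergence is equivalent to $T=0$, which holds for rank-1 approximation and for exact fits. The obstruction is a first-order residual in the column space of the current iterate. Once it is projected away, a few lines give quadratic convergence at every solution where the projected system is nonsingular.

## References

1. Absil, P.-A., Mahony, R., Sepulchre, R.: Optimization Algorithms on Matrix Manifolds. Princeton University Press (2008).
2. Absil, P.-A., Mahony, R., Sepulchre, R., Van Dooren, P.: A Grassmann-Rayleigh quotient iteration for computing invariant subspaces. SIAM Rev. **44** (2002) 57–73.
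3. Curtef, O., Dirr, G., Helmke, U.: Riemannian optimization on tensor products of Grassmann manifolds: Applications to generalized Rayleigh-quotients. arXiv:1005.4854 (2010).
4. De Lathauwer, L., De Moor, B., Vandewalle, J.: On the best rank-1 and rank-$(R_1,R_2,\ldots,R_N)$ approximation of higher-order tensors. SIAM J. Matrix Anal. Appl. **21** (2000) 1324–1342.
5. De Lathauwer, L., Hoegaerts, L., Vandewalle, J.: A Grassmann-Rayleigh quotient iteration for dimensionality reduction in ICA. Proc. ICA 2004, LNCS **3195** (2004) 335–342.
6. Eldén, L. (joint work with Savas, B.): Computing the best rank-$(R_1,R_2,R_3)$ approximation of a tensor. Workshop abstract, https://user.it.uu.se/~maney676/wrkshop0606/Elden.html.
7. Eldén, L., Savas, B.: A Newton-Grassmann method for computing the best multilinear rank-$(r_1,r_2,r_3)$ approximation of a tensor. SIAM J. Matrix Anal. Appl. **31** (2009) 248–271.
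8. Helmke, U., Hüper, K., Trumpf, J.: Newton's method on Graßmann manifolds. arXiv:0709.2205 (2007).
9. Ishteva, M., De Lathauwer, L., Absil, P.-A., Van Huffel, S.: Differential-geometric Newton method for the best rank-$(R_1,R_2,R_3)$ approximation of tensors. Numer. Algorithms **51** (2009) 179–194.
10. Lu, D., Werner, T., Bai, Z.: Anderson acceleration of SCF iteration and Newton's method for solving nonlinear eigenvector problems. arXiv:2611.22819 (2026).
11. Nguyen, D.: Lagrange multipliers and Rayleigh quotient iteration in constrained type equations. arXiv:1908.00639 (2019).
12. Ortega, J.M., Rheinboldt, W.C.: Iterative Solution of Nonlinear Equations in Several Variables. Academic Press (1970).
13. Zhang, T., Golub, G.H.: Rank-one approximation to high order tensors. SIAM J. Matrix Anal. Appl. **23** (2001) 534–550.
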